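# How Many Variables Must Agents Share? Lower Bounds for Convex Formulations of Collective Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Collective neurodynamic approaches reconstruct an $s$-sparse signal in $R^n$ by giving each of $h$ agents a copy and forcing the copies to agree in all $n$ coordinates. This article asks how far that number can be reduced. We allow every convex formulation in which an agent is linked to the others through $r$ real variables. Encodings, penalties, and private variables are arbitrary, provided that the data enter only through losses on the local residuals. Let each agent hold $p$ Gaussian measurements of a random $s$-sparse sign vector, with $\log n\ll s\ll n$ and $h\le n$. If $p=o(s)$, exact recovery by all agents requires $r\ge(1-o(1))n$, whereas a nonconvex formulation needs only $r=2s$ once $hp\ge2s$. For $s\le r\ll n$, the best convex formulation has the sharp threshold $p=2s\max\{\log(n/r),h^{-1}\log(n/s)\}$. A neurodynamic network in which each agent broadcasts $2r$ signals attains this threshold.**

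***Index Terms*— Collective neurodynamic approaches, consensus, convex relaxation, lower bounds, sparse signal reconstruction.**

## I. Introduction

A sparse vector $x^*\in R^n$ is commonly recovered from $b=Ax^*$ by solving

$$\min\ \|x\|_1,\quad\text{s.t. }Ax=b.\tag{1}$$

Suppose that the $m=hp$ rows are divided among $h$ agents, and that agent $k$ holds $A_k\in R^{p\times n}$ and $b_k=A_kx^*$. Zhao, Liao, He, and Tang [1, Theorem 3] replace (1) by

$$\min\ \sum_{k=1}^h\|x_k\|_1,\quad\text{s.t. }A_kx_k=b_k,\quad(\mathcal L\otimes I_n)\boldsymbol x=0\tag{2}$$

where $\mathcal L$ is the Laplacian of a connected graph and $\boldsymbol x$ stacks the copies. They then design a collective neurodynamic approach for (2).

In an analog network, each shared coordinate occupies a channel. Since $2s$ generic linear functionals determine an $s$-sparse vector, sharing $n$ coordinates looks wasteful. We show that, when local data are scarce, almost all of them are needed by any convex replacement of (2).

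### A. Collective Approaches

Full consensus is also used in distributed basis pursuit [2] and, as a penalty, in the distributed Lasso [3]. Networks for related sparse problems continue to be developed [4]. Lin *et al.* [5] couple local models through a random projection, and problem (4) below uses the same idea. Other methods save communication by sketching the data [6] or by selecting large entries adaptively [7].

### B. Lower Bounds

Braverman *et al.* [8] and Acharya *et al.* [9] bound the number of bits needed for statistical estimation of sparse models. Such bounds do not limit the number of analog channels, because one channel can carry arbitrarily many bits over time. The closest result known to us is that of Celentano and Montanari [10], who prove barriers for general convex penalties in centralized Gaussian regression with proportional dimensions. It does not involve coupling between agents. We know of no earlier lower bound on the number of coupling variables that covers all convex formulations of this problem.

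The contributions are as follows.

1) Theorem 1 gives two nonasymptotic lower bounds for every formulation in Definition 1, under Gaussian measurements of a random sign vector. Both also exclude recovery with a small relative error.
2) Its main ingredient, Lemma 6, shows that fixing the means of about $r$ arbitrary functions of a sparse vector still leaves a wide set of possible mean vectors.
3) Theorems 2 and 3 attain the lower bound, including its constant, when $\log n\ll s\le r\ll n$ and $h\le n$.

Several ideas are borrowed. Differentiating a free energy along a Gaussian field is familiar from [11] and [12]. Showing that a random image of a convex set contains a ball follows the quotient property in [13]. Theorem 2 uses inexact dual certificates, as in [14].

Section II collects the tools. Section III proves the lower bounds, and Section IV attains them. Section V gives examples, and Section VI concludes.

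## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B_1$ for the unit $L_1$ ball. Logarithms are natural. A Gaussian matrix or vector has independent $N(0,1)$ entries, and $g\in R^n$ is always Gaussian. The Gaussian width of $T$ is $\omega(T)=E\sup_{v\in T}g^Tv$. Constants $c,C>0$ may change from line to line and depend only on $\epsilon$, where it is present.

### A. Convex Formulations

*Definition 1:* A *convex formulation of width $r$* is a problem

$$\min\ f_0(y_1,\ldots,y_h)+\sum_{k=1}^h\big[f_k(x_k,y_k,q_k)+\ell_k(A_kx_k-b_k)\big].\tag{3}$$

Here $x_k\in R^n$ is the estimate of agent $k$, $y_k\in R^r$ collects its shared variables, and $q_k$ collects any finite number of private variables. The functions $f_0,\ldots,f_h$ are convex with values in $R\cup\{+\infty\}$. The losses take values in $[0,+\infty]$ and satisfy $\ell_k(0)=0$. All these functions are chosen independently of $A$ and $x^*$.

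*Definition 2:* The formulation *$\rho$-recovers* $x^*$ if its optimal value is finite and attained, and every minimizer satisfies $\|x_k-x^*\|\le\rho\|x^*\|$ for all $k$. The case $\rho=0$ is *exact recovery*. We assume that this event and the optimal value are measurable.

Infinite values express constraints. Thus, (2) has width $n$. For $\Phi\in R^{r\times n}$, the following problem has width $r$:

$$\min\ \sum_{k=1}^h\|x_k\|_1,\quad\text{s.t. }A_kx_k=b_k,\quad\Phi x_1=\cdots=\Phi x_h.\tag{4}$$

Definition 1 also covers semidefinite lifts of any size that share only $r$ variables per agent.

### B. Gaussian Estimates

A $\Lambda$-Lipschitz function of a Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. We also use the following known facts.

*Lemma 1:* Let $G\in R^{p\times n}$ and $g'\in R^p$ be Gaussian, with $g'$ independent of $g$.

1) (Gordon; see [15, Theorem II.1].) For compact $K$ and real $t$,
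$$\Pr\Big\{\min_{\|\lambda\|=1}\max_{a\in K}\lambda^TGa<t\Big\}\le2\Pr\Big\{\max_{a\in K}\big(g^Ta-\|a\|\|g'\|\big)\le t\Big\}.$$
2) (Chevet; see [16].) $E\sup_{v\in T}\|Gv\|\le\omega(T)+\sqrt p\,\sup_{v\in T}\|v\|$.
3) [17, Lemma 2.1] For a symmetric set $T$ of unit vectors, $\inf_{v\in T}\|Gv\|_1/p\ge\sqrt{2/\pi}-4\omega(T)/\sqrt p-t$ with probability at least $1-2e^{-pt^2/2}$.
4) (Kashin, Garnaev, and Gluskin; see [18].) With probability tending to one as $p\to\infty$, $p<n$, every $v\in\ker G$ satisfies $\|v\|\le C\sqrt{\log(en/p)/p}\,\|v\|_1$.
5) [19] If $n/s$ is large and $p\ge(2+\epsilon)s\log(n/s)$, then $L_1$-minimization with matrix $G$ exactly recovers a fixed $s$-sparse vector with probability at least $1-e^{-cp}$.

### C. Sparse Sign Vectors

Partition the coordinates into $s$ blocks of sizes $\lfloor n/s\rfloor$ or $\lceil n/s\rceil$. Let $\Sigma$ be the set of vectors with one entry $\pm1$ in each block and zeros elsewhere. Let $\mu$ be uniform on $\Sigma$. For probability measures $\nu,\pi$ on $\Sigma$, relative entropy satisfies

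$$E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log E_\pi e^f.\tag{5}$$

The next two lemmas show that it costs entropy to concentrate near a subspace.

*Lemma 2:* If $\dim V\le R$, then every $\nu$ satisfies

$$\frac{s(n-R)}{2n}\le2E_\nu\,\mathrm{dist}^2(x,V)+256\big(\mathrm{KL}(\nu\|\mu)+2\big).$$

*Proof:* Put $f=\mathrm{dist}(\cdot,V)$. Since $E_\mu xx^T\succeq(s/2n)I_n$, the left side is at most $E_\mu f^2$.

The function $f$ is convex and 1-Lipschitz, and the blocks are independent with ranges of diameter two. Talagrand's convex distance inequality [20] gives $\mu\{|f-M|\ge t\}\le4e^{-t^2/16}$ for a median $M$. Hence, $E_\mu e^{(f-M)^2/32}\le5$.

By (5), both $E_\nu(f-M)^2$ and $E_\mu(f-M)^2$ are at most $32(\mathrm{KL}(\nu\|\mu)+2)$. Apply the triangle inequality in $L^2(\mu)$ and in $L^2(\nu)$, and square. ■

*Lemma 3:* Let the blocks be independent under $\pi$. Let $P$ be an orthogonal projector of rank at most $R$, where $R\ge s$, and let $0<\delta<1$ and $t>0$. Define $\kappa s$ as the maximum of $\sum_{i\in I}\pi\{x_i\ne0\}$ over $|I|\le4R/\delta$. Then every $\nu$ satisfies

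$$E_\nu\|Px\|^2\le\frac2t\mathrm{KL}(\nu\|\pi)+8\delta s+\frac{2s\kappa e^t}{t\delta}.$$

*Proof:* Draw $x$ from $\pi$ and reveal its blocks in uniformly random order, stopping when $\lfloor\delta s\rfloor$ remain. Maintain a vector $w$ in the range of $P$, initially zero. Call $i$ *heavy* if $P_{ii}>\delta$ or $|w_i|>\delta$.

When a nonzero entry $x_i$ is revealed, discard it if $i$ is heavy. Otherwise, add $x_i$ times the $i$th column of $P$ to $w$. This increases $\|w\|^2$ by $2x_iw_i+P_{ii}\le3\delta$. Thus, $\|w\|^2\le3\delta s$ throughout, and at most $R/\delta+3s/\delta\le4R/\delta$ coordinates are heavy at any time.

Each step chooses among more than $\delta s$ blocks, so its conditional probability of a discard is at most $\kappa/\delta$. The number $N$ of discards therefore satisfies $Ee^{tN}\le\exp(s\kappa e^t/\delta)$.

Finally, $Px-w$ is the projection of a sign vector with at most $N+\delta s$ nonzero entries. Hence, $\|Px\|^2\le8\delta s+2N$. Apply (5) with $f=t\|Px\|^2/2$. ■

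## III. Lower Bounds for Convex Formulations

Fix $0<\epsilon<1$ and $1\le\gamma\le s/16$. Put $\bar r=\max\{r,s\}$ and $L=\log(n/\bar r)$. We consider two conditions, in which $c_\epsilon\le1/4$ is sufficiently small and $C_0$ is a sufficiently large absolute constant:

$$\bar r\le c_\epsilon n,\qquad p\le2(1-\epsilon)sL,\qquad\rho\le c_\epsilon\tag{A}$$

$$1-\frac rn\ge C_0\sqrt{\frac{p+\gamma}{s}},\qquad\rho\le\frac14\sqrt{1-\frac rn}.\tag{B}$$

The idea is to let every agent output a mixture of sparse vectors. All mixtures reproduce the average shared variables and the average cost, yet each one fits its agent's own data.

### A. Mixtures With Prescribed Means

Let $D\subset\Sigma$ satisfy $\mu(D)\ge e^{-\gamma}$. Let $\phi:D\to R^n$ satisfy $\|\phi(x)-x\|\le\rho\sqrt s$, where $\rho\le1/4$. Let $Y:D\to R^{r+2}$ be *arbitrary*, with uniform average $\bar Y$. Define the polytope

$$K=\{E_\nu\phi:\ \nu\text{ is a probability measure on }D,\ E_\nu Y=\bar Y\}.\tag{6}$$

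Its points have norm at most $\frac54\sqrt s$.

*Lemma 4:* There is a smooth family of measures $\nu_z$ on $D$, indexed by $z\in R^n$, with $E_{\nu_z}Y=\bar Y$ and the following properties. Put $a(z)=E_{\nu_z}\phi\in K$ and $\Psi(z)=z^Ta(z)-\mathrm{KL}(\nu_z\|\mu)$.

1) $\Psi(0)\ge-\gamma$, and for $\beta\ge0$,
$$U(\beta):=Eg^Ta(\beta g)=\frac d{d\beta}E\Psi(\beta g)=\beta E(\operatorname{div}a)(\beta g)\ge0.$$
2) There is a subspace $V_z\ni a(z)$ of dimension at most $r+3$ such that $\sigma(z)^2:=E_{\nu_z}\mathrm{dist}^2(x,V_z)$ satisfies
$$\sigma(z)\le\sqrt{\operatorname{div}a(z)}+\rho\sqrt s.$$
3) $Eg^TE_{\nu_{\beta g}}(\phi-x)\le2\beta\rho s$ for $\beta\ge0$.

*Proof:* Delete redundant components so that those of $Y-\bar Y$ are linearly independent on $D$. Then $\bar Y$ is interior to the convex hull of $Y(D)$. Consequently,

$$\zeta\mapsto\log\sum_{x\in D}\mu(x)\exp\big(z^T\phi(x)+\zeta^T(Y(x)-\bar Y)\big)$$

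is coercive and has a positive definite Hessian. Its minimizer is unique and smooth in $z$. Let $\nu_z$ be proportional to the summands at that minimizer. Stationarity gives $E_{\nu_z}Y=\bar Y$. The minimum equals $\Psi(z)$, and $\nabla\Psi=a$. At $z=0$, the minimizer is $\zeta=0$, so $\Psi(0)=\log\mu(D)$.

Differentiation gives $\nabla_z\log\nu_z(x)=\phi^\perp(x)$, where

$$\phi^\perp=\phi-a(z)-M_z(Y-\bar Y)$$

for some matrix $M_z$. Since the means of $1$ and $Y$ do not vary with $z$, the function $\phi^\perp$ is orthogonal to both in $L^2(\nu_z)$. Therefore,

$$\operatorname{div}a=E_{\nu_z}\phi^T\phi^\perp=E_{\nu_z}\|\phi^\perp\|^2\le E_{\nu_z}\|\phi\|^2\le4s.$$

All the first derivatives involved are bounded, so Gaussian integration by parts proves 1). It also shows that the left side of 3) equals $\beta E\,E_{\nu_{\beta g}}(\phi-x)^T\phi^\perp$. The Cauchy–Schwarz inequality then proves 3).

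For 2), let $V_z$ be spanned by $a(z)$ and the columns of $M_z$. Then $\mathrm{dist}(x,V_z)\le\|\phi^\perp(x)\|+\rho\sqrt s$. Take norms in $L^2(\nu_z)$. ■

To obtain the sharp constant, we compare $\nu_z$ with the product measure

$$\mu_z(x)=\mu(x)e^{z^Tx-\Lambda(z)},\qquad\Lambda(z)=\log E_\mu e^{z^Tx}.$$

*Lemma 5:* Let $L\ge2$ and $\beta^2\le2(1-\epsilon)L$. Let the measure $\nu$ and the orthogonal projector $P$, of rank at most $4\bar r$, depend on $g$. Then

$$E\,E_\nu\|Px\|^2\le\frac CL\big(E\,\mathrm{KL}(\nu\|\mu_{\beta g})+s\big).$$

*Proof:* We apply Lemma 3 with $\pi=\mu_{\beta g}$, $R=4\bar r$, $\delta=1/L$, and $t=\epsilon^3L/4$. It suffices to prove

$$E\kappa\le CLe^{-\epsilon^3L/2}.\tag{7}$$

Put $X_i=e^{-\beta^2/2}\cosh(\beta g_i)$. For $i$ in block $B$, we have $\pi\{x_i\ne0\}=X_i/\sum_{j\in B}X_j$. Moreover, $EX_i=1$. Since $\cosh^{1+\epsilon}y\le\cosh((1+\epsilon)y)$,

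$$EX_i^{1+\epsilon}\le e^{\epsilon(1+\epsilon)\beta^2/2}\le Q:=e^{\epsilon(1-\epsilon^2)L}.$$

Let $v=(4Q)^{-1/\epsilon}$. The inequality $e^{-y}\le1-y+y^{1+\epsilon}$ for $y\ge0$ gives $Ee^{-vX_i}\le e^{-3v/4}$. As $|B|\ge n/(2s)\ge e^L/2$,

$$\Pr\Big\{\sum_{j\in B}X_j<|B|/2\Big\}\le e^{-|B|v/4}\le\exp(-ce^{\epsilon^2L}).$$

Each such exceptional block contributes at most one to $\kappa s$. In the other blocks, $\pi\{x_i\ne0\}\le4sX_i/n$. For $|I|\le16\bar rL=16nLe^{-L}$, the inequalities of Hölder and Jensen give

$$E\max_I\frac1n\sum_{i\in I}X_i\le\big[(16Le^{-L})^\epsilon Q\big]^{1/(1+\epsilon)}\le16Le^{-\epsilon^3L/2}.$$

Adding the two contributions proves (7). ■

*Lemma 6:* Let $g'\in R^p$ be Gaussian and independent of $g$. Under either (A) or (B),

$$W:=E\max_{a\in K}\big(g^Ta-\|a\|\|g'\|\big)\ge\sqrt{ps}+5\sqrt{s\gamma}.$$

*Proof:* Choosing $a=a(\beta g)$ gives

$$W\ge U(\beta)-\sqrt p\,E\|a(\beta g)\|.\tag{8}$$

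*Condition (B).* Take $\beta=1$ and write $U=U(1)$. Lemma 4 gives

$$E\,\mathrm{KL}(\nu_g\|\mu)=U-E\Psi(g)\le U+\gamma,\qquad E\sigma(g)^2\le2U+2\rho^2s.$$

Applying Lemma 2 to $V_g$ and $\nu_g$, and averaging, yields

$$\frac{s(n-r-3)}{2n}\le4U+4\rho^2s+256(U+\gamma+2).$$

Since $4\rho^2\le(1-r/n)/4$, we obtain $U\ge cs(1-r/n)-C\gamma$ with absolute constants. Now use (8), $\|a\|\le\frac54\sqrt s$, and $\gamma\le\sqrt{s\gamma}$. The claim follows for large $C_0$.

*Condition (A).* Let $0\le\beta\le\beta_*=\sqrt{(2-\epsilon)L}$. Let $P_z$ project onto $V_z$, and define

$$S(\beta)=E\,E_{\nu_{\beta g}}\|P_{\beta g}x\|^2=s-E\sigma(\beta g)^2$$

$$H(\beta)=\frac{s\beta^2}2-E\Psi(\beta g)+6\rho sL+s.$$

By the definitions,

$$\mathrm{KL}(\nu_z\|\mu_z)=\Lambda(z)-\Psi(z)+z^TE_{\nu_z}(\phi-x).$$

Jensen's inequality gives $E\Lambda(\beta g)\le s\beta^2/2$. By Lemma 4(3), the last term has mean at most $4\rho sL$ at $z=\beta g$. Thus,

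$$E\,\mathrm{KL}(\nu_{\beta g}\|\mu_{\beta g})+s\le H(\beta)-2\rho sL.$$

Lemma 5, used with $\epsilon/2$ and $C\ge1$, now gives

$$S(\beta)+2\rho s\le CH(\beta)/L.\tag{9}$$

Since $\sigma^2\le s$, Lemma 4(2) implies $\operatorname{div}a\ge\sigma^2-2\rho s$. Therefore,

$$H'(\beta)=\beta\big(s-E(\operatorname{div}a)(\beta g)\big)\le\beta\big(S(\beta)+2\rho s\big)\le C\beta H(\beta)/L.$$

We have $H(0)\le2s+6\rho sL$ and $\beta_*^2\le2L$. Grönwall's inequality gives $H(\beta_*)\le e^CH(0)$. Substitution in (9) yields

$$S(\beta_*)+2\rho s\le Cs\chi,\qquad\chi=\rho+1/L.$$

It follows that $U(\beta_*)\ge\beta_*s(1-C\chi)$. Because $a(z)=P_za(z)$, we also have

$$E\|a(\beta_*g)\|\le\sqrt{S(\beta_*)}+\rho\sqrt s\le C\sqrt{s\chi}.$$

Hence, (8) gives $W\ge s\sqrt{(2-\epsilon)L}\,(1-C\sqrt\chi)$. On the other hand,

$$\sqrt{ps}+5\sqrt{s\gamma}\le s\sqrt{(2-2\epsilon)L}+2s.$$

The claim follows when $c_\epsilon$ is small enough. ■

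### B. Failure of Recovery

*Theorem 1:* Let $A$ be Gaussian. Independently, let $x^*$ be uniform on the vectors in $\{0,\pm1\}^n$ with $s$ nonzero entries. Under either (A) or (B), every convex formulation of width $r$ $\rho$-recovers $x^*$ with probability at most $8he^{-\gamma}$.

*Proof:* A uniformly permuted sample from $\mu$ has the law of $x^*$. Conditioning on the permutation, we may assume that $x^*$ has law $\mu$.

Suppose that recovery has probability greater than $8he^{-\gamma}$. Let $\tau$ be a median of the optimal value, conditional on recovery. Each of the events

$$\mathcal E_-=\{\text{recovery, value}\le\tau\},\qquad\mathcal E_+=\{\text{recovery, value}\ge\tau\}$$

has probability greater than $4he^{-\gamma}$.

Let $D$ consist of those $x\in\Sigma$ for which there is a point $(\phi_k(x),y_k(x),q_k(x))_{k\le h}$ satisfying

$$\|\phi_k(x)-x\|\le\rho\sqrt s\ \text{ for all }k,\qquad f_0+\sum_kf_k\le\tau.$$

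Fix one such point for every $x\in D$. These choices are deterministic. Since the losses are nonnegative, $x^*\in D$ on $\mathcal E_-$. Thus, $\mu(D)\ge e^{-\gamma}$. Below, bars denote uniform averages over $D$.

Condition on $x^*$ and define $K_k$ by (6), using $\phi_k$ and

$$Y_k(x)=\big(y_k(x),\ f_k(\phi_k(x),y_k(x),q_k(x)),\ x^{*T}\phi_k(x)\big)\in R^{r+2}.$$

The set $K_k$ is independent of $A$. The maximum in Lemma 6 is a $2\sqrt s$-Lipschitz function of $(g,g')$. By concentration and Lemma 1(1), with probability at least $1-2e^{-\gamma}$,

$$\min_{\|\lambda\|=1}\max_{a\in K_k}\lambda^TA_ka\ge\sqrt{ps}+2\sqrt{s\gamma}.$$

The convex set $A_kK_k$ then contains the centered ball of that radius. The vector $b_k$ lies in this ball with probability at least $1-e^{-\gamma}$.

Also, $\|\bar\phi_1\|\le\frac54\sqrt s$. Hoeffding's inequality for the signs of $x^*$ gives

$$\Pr\{x^{*T}\bar\phi_1>s/2\}\le e^{-s/16}\le e^{-\gamma}.$$

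The exceptional events have total probability at most $4he^{-\gamma}$. Hence, some outcome in $\mathcal E_+$ avoids all of them.

For that outcome, choose measures $\nu_k$ on $D$ with $E_{\nu_k}Y_k=\bar Y_k$ and $A_kE_{\nu_k}\phi_k=b_k$. Consider the point

$$x_k=E_{\nu_k}\phi_k,\qquad y_k=E_{\nu_k}y_k=\bar y_k,\qquad q_k=E_{\nu_k}q_k.$$

Its losses vanish. By convexity, its $f_k$ term is at most $E_{\nu_k}f_k=\bar f_k$, and its $f_0$ term is at most $\bar f_0$. Its objective value is therefore at most $\tau$, so it is a minimizer.

However, $x^{*T}x_1=x^{*T}\bar\phi_1\le s/2$. This implies $\|x_1-x^*\|\ge\sqrt s/2>\rho\|x^*\|$, contradicting recovery. ■

*Remark 1:* Convexity is essential. Take a Gaussian $\Phi$ with $r=2s$, and add to (4) the constraint that every $x_k$ be $s$-sparse. Almost surely, equal sketches then force equal copies. Exact recovery follows whenever $m\ge2s$, even if $p=1$.

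*Remark 2:* Some restriction on the use of the data is also necessary. One exact Gaussian measurement identifies a sign vector by exhaustive search, and a data-dependent $f_k$ could encode the answer. Theorem 1 applies to any network whose limits are the minimizers of (3), whatever its dynamics. It does not limit arbitrary protocols, such as those that send different coordinates over one channel at different times.

## IV. A Collective Neurodynamic Approach Attaining the Bound

In this section, $n\to\infty$ with $s/\log n\to\infty$, $s\le r=o(n)$, and $h\le n$. Put

$$p^*=2s\max\Big\{\log\frac nr,\ \frac1h\log\frac ns\Big\}.$$

*Theorem 2:* Fix $0<\epsilon<1$, and let $A$ be Gaussian.

1) If $p\le(1-\epsilon)p^*$, every convex formulation of width $r$ exactly recovers a uniformly random $s$-sparse sign vector with probability tending to zero.
2) If $p\ge(1+\epsilon)p^*$ and $\Phi$ is Gaussian and independent of $A$, then (4) exactly recovers any fixed vector with $s$ nonzero entries with probability tending to one.

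*Proof:* For 1), take $\gamma=2\log n$. If the first term attains the maximum in $p^*$, apply Theorem 1 under (A). Otherwise, impose $x_1=\cdots=x_h$ and regard all the other variables as private. This gives a formulation with one agent, $m$ measurements, and width zero. It recovers exactly whenever the original one does, and Theorem 1 again applies.

We prove 2) in three steps. All estimates hold with probability tending to one, and bars now denote averages over agents.

*Step 1: Certificates.* If $p\ge(2+\epsilon)s\log(n/s)$, every agent succeeds alone by Lemma 1(5). Otherwise, the hypothesis forces $r\ge s(n/s)^c$. By Lemma 1(4), all $v\in N:=\ker\Phi$ satisfy

$$\|v\|\le\eta\|v\|_1,\qquad\eta^2=C\log(en/r)/r,\qquad s\eta^2\to0.\tag{10}$$

Fix such a $\Phi$. Put $\theta^2=p/((1+\epsilon)s)$, so that $\theta^2\ge2\log(n/r)\to\infty$ and $h\theta^2\ge2\log(n/s)$.

Let $S$ be the support of $x^*$ and $\xi$ its sign vector. Put $\lambda_k=A_k\xi/\|A_k\xi\|$. The component of $A_k^T\lambda_k$ orthogonal to $\xi$ is standard Gaussian on $\xi^\perp$. Adding and subtracting an independent Gaussian component along $\xi$ gives

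$$A_k^T\lambda_k=\beta_k\xi+g_k,\qquad\max_k\big|\beta_k-\sqrt{p/s}\big|\le C\sqrt{\log n/s}\tag{11}$$

where the $g_k\in R^n$ are independent Gaussian vectors.

Soft thresholding of a standard normal variable $Z$ satisfies $E\,\mathrm{soft}_t(Z)^2\le2t^{-3}e^{-t^2/2}$. Write $g_k=d_k+c_k$, where $c_k=\mathrm{soft}_\theta(g_k)$ and $\|d_k\|_\infty\le\theta$. Then $E\|c_k\|^2\le2r/\theta^3$ and $\eta^2\le C\theta^2/r$. Concentration and $\eta^2\log n\to0$ give

$$\eta\max_k\|c_k\|\to0,\qquad\omega(N\cap B_1)\le\theta+o(1).\tag{12}$$

By Lemma 1(2) and concentration, $\|A_kv\|\le2\theta\|v\|_1$ for all $k$ and all $v\in N$.

*Step 2: Feasible directions.* Let $x_k=x^*+e_k$ be feasible. Then $A_ke_k=0$ and $v_k:=e_k-\bar e\in N$. Put $\mathcal R=h^{-1}\sum_k\|e_{k,S^c}\|_1$. We claim that

$$\overline{\|v_k\|_1}\le4\mathcal R,\qquad\|\bar e\|\le C\mathcal R/\sqrt s.\tag{13}$$

The first bound holds because (10) implies $\|v_k\|_1\le2\|v_{k,S^c}\|_1$.

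For the second, let $T$ be the set of unit vectors $v$ with $\|v_{S^c}\|_1\le\sqrt s/10$. Thresholding $g$ off $S$ at $t=\sqrt{2\log(n/s)}$ gives

$$\omega(T)\le t\sqrt s/10+\sqrt{2s}\le(1/10+o(1))\sqrt m.$$

Thus, Lemma 1(3) gives $\|Av\|_1\ge m/3$ on $T$. If $\bar e\ne0$ and $\bar e/\|\bar e\|\notin T$, then $\|\bar e\|\le10\mathcal R/\sqrt s$. Otherwise, $A_k\bar e=-A_kv_k$ gives

$$\|\bar e\|\le\frac3m\|A\bar e\|_1\le\frac3{\sqrt p}\overline{\|A_kv_k\|}\le\frac{24\theta\mathcal R}{\sqrt p}.$$

This proves (13).

*Step 3: Increase of the objective.* We have

$$\overline{g_k^Te_k}=\overline{(d_k+\bar c)^Te_k}+\overline{c_k^Tv_k}.$$

The last term is $o(\mathcal R)$ by (10), (12), and (13). Let $J=S\cup\{i:|\bar c_i|>1\}$, so that $|J|\eta^2\to0$. In the first term, the coordinates outside $J$ contribute at most $(\theta+1)\overline{\|e_{k,J^c}\|_1}$. Those in $J$ contribute

$$\bar g_J^T\bar e_J+\overline{d_{k,J}^Tv_{k,J}}\le\theta\|\bar e_{J\setminus S}\|_1+\|z\|\|\bar e\|+4\theta\sqrt{|J|}\,\eta\mathcal R$$

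where $z=(\bar g_S,\mathrm{soft}_\theta(\bar g_{S^c}))$. Since $h\theta^2\ge2\log(n/s)$, we have $E\|z\|^2\le2s/h$, and hence $\|z\|=o(\theta\sqrt s)$. Altogether,

$$\overline{g_k^Te_k}\le(1+o(1))\theta\mathcal R$$

uniformly over feasible directions.

Now average the identities $\lambda_k^TA_ke_k=0$ and use (11). Replacing $\beta_k$ by $\sqrt{p/s}$ costs at most $C\sqrt{\log n}\,\overline{\|e_k\|}=o(\mathcal R)$. Therefore,

$$\overline{\|x^*+e_k\|_1}-\|x^*\|_1\ge\xi^T\bar e+\mathcal R\ge\big(1-(1+\epsilon)^{-1/2}-o(1)\big)\mathcal R.$$

This is positive unless $\mathcal R=0$. In that case, (13) gives $e_k=0$ for all $k$. ■

To solve (4), put $\boldsymbol A=\operatorname{diag}(A_1,\ldots,A_h)$, $\boldsymbol\Phi=I_h\otimes\Phi$, and $\boldsymbol L=\mathcal L\otimes I_r$. Let $P_\Omega$ clip each coordinate to $[-1,1]$. Consider

$$\begin{cases}\dot w=-P_\Omega(w)-\boldsymbol A^T(\lambda+\boldsymbol Ax-b)-\boldsymbol\Phi^T\boldsymbol L(u+\boldsymbol\Phi x)\\ \dot\lambda=\boldsymbol Ax-b\\ \dot u=\boldsymbol L\boldsymbol\Phi x\\ x=w-P_\Omega(w).\end{cases}\tag{14}$$

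This is the collective approach [1, (27)] with sketched consensus and with the augmented term of [1, (8)]. Agent $k$ broadcasts only $\Phi x_k$ and $u_k$, which are $2r$ signals in total. The following proof adapts the Lyapunov argument in [1].

*Theorem 3:* On a connected undirected graph, the output of (14) approaches the solution set of (4) from every initial state. In particular, all outputs converge to $x^*$ whenever (4) recovers it exactly.

*Proof:* The vector field is globally Lipschitz. Choose a minimizer $\hat x$ and multipliers such that $\hat\zeta=-\boldsymbol A^T\hat\lambda-\boldsymbol\Phi^T\boldsymbol L\hat u\in\partial\|\hat x\|_1$. Define

$$V=\tfrac12\|x\|^2-\hat x^Tw+\tfrac12\|\lambda-\hat\lambda\|^2+\tfrac12\|u-\hat u\|^2.$$

This function is coercive because $\|w-x\|_\infty\le1$, and $\nabla_wV=x-\hat x$. Using $P_\Omega(w)^Tx=\|x\|_1$, we obtain

$$-\dot V=(\|x\|_1-\hat\zeta^Tx)+(\|\hat x\|_1-P_\Omega(w)^T\hat x)+\|\boldsymbol Ax-b\|^2+x^T\boldsymbol\Phi^T\boldsymbol L\boldsymbol\Phi x.$$

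All four terms are nonnegative. By LaSalle's principle, they vanish at every limit point. There, $x$ is feasible and $\|x\|_1=\hat\zeta^Tx=\hat\zeta^T\hat x=\|\hat x\|_1$. ■

## V. Illustrative Examples

Examples 1 and 2 use the random model of Theorem 1, with $\log n\ll s\ll n$ and $h\le n$.

*Example 1 (few agents):* Fix $h\ge2$, and let $m=2\alpha s\log(n/s)$ with $1<\alpha<h$. By Theorem 2, the least width of a convex formulation that recovers exactly with probability tending to one is

$$r=n(s/n)^{\alpha/h+o(1)}.$$

As $\alpha\downarrow1$, the leading expression becomes $n^{1-1/h}s^{1/h}$. For two agents, this is $\sqrt{ns}$.

*Example 2 (many agents):* Let $p=o(s)$, and fix $0\le\rho<1/4$. Take $\gamma=2\log n$ in (B). Then $\rho$-recovery with probability bounded away from zero requires

$$r\ge(1-16\rho^2-o(1))n.$$

This holds even if the pooled system is overdetermined. Conversely, (2) recovers exactly when $m\ge(2+\epsilon)s\log(n/s)$. In this regime, the width of the formulation in [1] is therefore optimal for exact recovery up to a factor $1+o(1)$.

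*Example 3 (restricted isometry alone):* The analysis in [1] relies on the restricted isometry condition $\delta_{2s}<\sqrt2-1$. Under this condition alone, (4) cannot omit even one direction when $h\ge5$.

Let $n\ge3s$ and $0\ne v\in\ker\Phi$. Choose $\zeta\in\{\pm1\}^n$ with $\zeta^Tv=\|v\|_1$, and a set $S$ of size $s$. Let $x^*=\zeta_S$, extended by zeros, and put

$$a=(\zeta_S+0.21\,\zeta_{S^c})/\sqrt s.$$

Give agent 1 a total of $p$ copies of the row $a^T/\sqrt p$. Divide the rows of $B(I_n-x^*x^{*T}/s)$ among the other agents, where $\delta_{3s}(B)\le0.01$. A normalized Gaussian $B$ with $O(s\log(en/s))$ rows suffices.

For a $2s$-sparse unit vector $x$, put $t=x^{*T}x/\sqrt s$. Then $|t|\le\|x_S\|$ and $|a^Tx-t|\le0.21\sqrt2\,\|x_{S^c}\|$. The projection of $x$ orthogonal to $x^*$ is $3s$-sparse and has squared norm $1-t^2$. Hence,

$$\big|\|Ax\|^2-1\big|\le0.21\sqrt2+2(0.21)^2+0.01<0.4<\sqrt2-1.$$

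Nevertheless, $x_1=\sqrt s\,v/(a^Tv)$ and $x_2=\cdots=x_h=0$ are feasible for (4). Since $a^Tv\ge0.21\|v\|_1/\sqrt s$, their cost is at most $s/0.21<hs$. Thus, (4) fails.

## VI. Conclusion

We have bounded the number of variables that agents must share in any convex formulation whose data enter through local residuals. For Gaussian measurements of a random sign vector, with $\log n\ll s\ll n$ and $h\le n$, agents with $o(s)$ measurements each must share almost $n$ variables to recover exactly. For $s\le r\ll n$, no such formulation improves the leading-order threshold of sketched $L_1$-minimization, which the network (14) solves. We have not determined the sharp threshold when $r/n$ tends to a constant in $(0,1)$, nor the optimal order of $n-r$ when $p=o(s)$.
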